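# The Exact Rate of Optimal Multiple Testing in High-Dimensional Regression and Its Dependence on the FDR Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a high-dimensional regression with rare and weak signals, how few signals can be missed if the false discovery rate must stay below a fixed level $\alpha$? The answer is known for weakly correlated designs, where the rate is that of an orthogonal design and does not involve $\alpha$. We determine the exponent of the optimal rate for all designs whose strong correlations are local. No eigenvalue has to be bounded from below, so columns may be collinear or duplicated. The exponent turns out to depend on $\alpha$: halving the level can multiply the number of missed signals by a power of the dimension. When this happens, the Benjamini–Hochberg method and the knockoff filter are not rate optimal, whatever statistics they use. We construct a method that attains the optimal rate without knowing the sparsity or the signal distribution. The rate is also obtained for designs with pervasive factors.

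## 1 Introduction

Studies with many candidate predictors often aim to list those that affect a response. We consider the model
$$Y=X\beta+Z,\qquad Z\sim N(0,I_n),\tag{1}$$
where $X$ has columns $x_1,\dots,x_p$, the dimension $p$ may be much larger than $n$, and $\beta$ is sparse. The hypotheses are $\beta_j=0$, $1\le j\le p$, and $\delta_j=1$ denotes a rejection. When the signals are rare and weak, the support of $\beta$ cannot be recovered exactly. The natural goal is then to miss as few signals as possible while keeping the false discovery rate (FDR) below a level $\alpha$. Methods for controlling the FDR include those of Benjamini and Hochberg (1995, BH), Benjamini and Yekutieli (2001, BY) and Barber and Candès (2015).

Ji and Zhao (2014) asked for the best possible rate of the marginal false non-discovery rate (mFNR). For signals of frequency $p^{-\vartheta}$ and size $\sqrt{2r\log p}$, they proved the lower bound $p^{-\vartheta-\zeta_0+o(1)}$, where
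$$\zeta_0=(\sqrt r-\sqrt\vartheta)^2 .$$
Their UPT method attains it when the predictors have a sparse, diagonally dominant correlation matrix and the signals have one sign and nearly equal sizes. These conditions exclude many designs of interest. In the UK Biobank data of Spector and Janson (2022), for example, over 40% of the variants are at least 99% correlated with a nearby variant.

Later work has not, to our knowledge, determined the rate for such designs. Li and Zhong (2017) treat sparse differences of means under dependence. Rabinovich et al. (2020) and Abraham, Castillo and Roquain (2024) give sharp results for independent observations. Ahn, Lin and Mei (2022) study optimal power when a fixed fraction of the coefficients are nonzero. The closest papers are those of Jin, Zhang and Zhang (2014) and Ke, Liu and Ma (2024). The first extends Ji and Jin (2012) and finds the minimax Hamming error for sparse Gram matrices, under eigenvalue conditions. The second derives the error exponents of particular FDR methods, mainly for designs with $2\times2$ blocks. In none of these results does a fixed level $\alpha$ enter an exponent.

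We give a formula for the optimal exponent, and the level does enter it. Suppose, for instance, that the predictors come in pairs whose correlations are spread evenly over $[0,1]$, and that all signals equal $\sqrt{2r\log p}$. Then the smallest possible fraction of missed signals is
$$p^{-\min\{\zeta_0,\;2r\alpha/(1-\alpha)\}+o(1)}.\tag{2}$$
The reason is that level $\alpha$ allows $\alpha/(1-\alpha)$ false discoveries per signal. An optimal method spends them on the predictors most easily confused with a signal, as a list decoder does (Forney, 1968). The rate is set by the first confusion that it cannot afford to cover.

Section 2 states the formula and the lower bounds. Section 3 gives the method and the matching upper bound. Section 4 evaluates the formula in examples, and Section 5 concludes. All proofs are in Section 6. The use of a graph of strong correlations, and of local two-point comparisons for lower bounds, comes from Ji and Jin (2012) and Jin, Zhang and Zhang (2014).

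## 2 The Rare/Weak Model and a Sharp Lower Bound of mFNR

We assume (1) with
$$\beta=\sqrt{2\log p}\;b,\qquad b_j\overset{\rm iid}{\sim}(1-\pi)\nu_0+\pi H,\qquad \pi=p^{-\vartheta}.\tag{3}$$
Here $\nu_0$ is the point mass at zero, $\vartheta\in(0,1)$ is fixed, and $H$ is any fixed distribution with compact support $\mathcal A\not\ni0$. Put $s=p\pi$ and $r=\min_{a\in\mathcal A}a^2$.

Let $R$, $V$ and $M$ be the numbers of rejections, false rejections and missed signals. The error rates are
$${\rm FDR}=E\frac{V}{R\vee1},\qquad {\rm mFDR}=\frac{EV}{ER\vee1},\qquad {\rm mFNR}=\frac{EM}{E(p-R)}.$$
Procedures may be randomized. We write $L_p$ for a positive term of order $p^{o(1)}$ that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-C})$ for every $C$.

Let $G=X'X$ and $\bar G=\max_jG_{jj}$. Join $j\ne k$ by an edge if $|G_{jk}|>\log^{-3}p$. Let $B_j(d)$ be the ball of radius $d$ around $j$ in this graph.

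**Definition 2.1.** A sequence of nonrandom designs is *local* if

- (A1) $\bar G=O(1)$ and $r\min_jG_{jj}\ge\vartheta$;
- (A2) the degrees of the graph are at most $L_p$;
- (A3) $\pi\|G\|\log p\to0$, where $\|G\|$ is the spectral norm.

For unit columns, (A1) is the usual requirement $r\ge\vartheta$. Correlations between neighbours are unrestricted, and no restricted eigenvalue or incoherence condition is imposed.

A *pattern* is a vector $u\in(\mathcal A\cup\{0\})^p$, and $|u|$ is its number of nonzero entries. Let $\mathcal U_j$ be the set of patterns with $u_j\ne0$. For $x,t\ge0$, $k\neq j$ and $a\in\mathcal A$, define
$$\psi_j(x)=\min_{u\in\mathcal U_j}\big\{\vartheta|u|+(\|Xu\|-x)_+^2\big\}-x^2,\qquad q_j(t)=\min\{q\ge0:\psi_j(\sqrt q)\le t\},$$
$$\kappa_{jk}(a)=\min_{u\in\mathcal U_j}\big\{\vartheta(|u|-1)+\|Xu-ax_k\|^2\big\},$$
$$c_j(t)=\min\Big\{1,\ p^{-q_j(t)}+\pi\sum_{k\ne j}H\{a:\kappa_{jk}(a)\le t\}\Big\},\qquad \Lambda_p(t)=\frac1s\sum_jc_j(t).$$
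The function $\Lambda_p$ is nondecreasing. The optimal exponent will be
$$\boxed{\ \zeta_p(\alpha)=\sup\Big\{t\ge0:\ \Lambda_p(t)\le\frac{\alpha}{1-\alpha}\Big\}\ }\tag{4}$$
with $\sup\emptyset=0$. For large $p$ we have $\zeta_p(\alpha)\le\vartheta+r\bar G$, because every $q_j(t)$ vanishes beyond that value.

One can read $\Lambda_p(t)$ as the number of false discoveries per signal that must be paid to miss only a fraction $p^{-t}$ of the signals. The first term of $c_j(t)$ accounts for noise that imitates a pattern containing $j$. The second accounts for a single signal at $k$ that imitates such a pattern. This second term is of the same order as the allowance for false discoveries, which is why the constant $\alpha$ matters.

The Gaussian designs of Ji and Zhao (2014) are local, and so are many others.

**Proposition 2.1.** *Let the rows of $X$ be iid $N(0,\Omega/n)$, where $\Omega$ is a possibly singular correlation matrix with $\|\Omega\|\le L_p$. Suppose $r>\vartheta$ and $n/(s\log p)\to\infty$. Then w.o.p. $X$ is local, and replacing $G$ by $\Omega$ changes $\zeta_p(\alpha)$ by $o(1)$.*

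For these designs, the results below apply conditionally on $X$.

**Theorem 2.1.** *Assume (3) and a local design. Fix $\alpha\in(0,1)$ and $\epsilon\in(0,1-\alpha)$. Any procedure with $\min({\rm FDR},{\rm mFDR})\le\alpha+o(1)$, even one that knows $\vartheta$ and $H$, satisfies for all large $p$*
$${\rm mFNR}\ \ge\ p^{-\vartheta-\zeta_p(\alpha+\epsilon)-\epsilon}.$$

A stronger bound holds for the standard methods. Call a procedure *cautious* if there is a constant $c<1$ such that $P(\delta_j=1\mid b)\le c$ whenever $b_j=0$. The BH and BY methods are cautious, with $c=\alpha$, for any valid p-values. The fixed-design knockoff filter is cautious, with $c=1/2$, for any knockoff construction and statistic.

**Theorem 2.2.** *If the procedure in Theorem 2.1 is cautious, then for every fixed $\alpha_0\in(0,1)$ and all large $p$,*
$${\rm mFNR}\ \ge\ p^{-\vartheta-\zeta_p(\alpha_0)-\epsilon}.$$

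Thus a cautious procedure run at level $\alpha$ does no better than the optimal procedure run at an arbitrarily small level.

## 3 The LLT Method and Upper Bound

We call the method Local List Testing (LLT), and first describe it for known $\vartheta$ and $\mathcal A$. Fix a small $\eta>0$ and an integer $K\ge3+r\bar G/\vartheta$. Put $\ell=\log^{1/8}p$.

1. Let $w_0=X\mathbf 1/\|X\mathbf 1\|$, with $w_0=0$ if $X\mathbf 1=0$. Compute
$$W=\frac{X'(I-w_0w_0')Y}{\sqrt{2\log p}},\qquad g=X'w_0,\qquad \mathcal E=\{k:g_k^2>2\log^{-3}p\}.$$
2. Let $Q(u)=\vartheta|u|+u'Gu-2u'W$ and
$$T_j=\max_v\,\min_u\,\{Q(u)-Q(v)\}.$$
Here $v$ ranges over patterns with $|v|\le1$ supported in $B_j(K+1)\setminus\{j\}$. Given $v$, the pattern $u\in\mathcal U_j$ has $|u|\le K$ and is supported in $B_j(K)\cup{\rm supp}(v)$. Set $T_j=-\infty$ if $B_j(K+1)$ meets $\mathcal E$.
3. Let $m=\lfloor s/(1-\alpha+4/\ell)\rfloor$. If more than $m$ of the $T_j$ are at most $\eta$, reject nothing. Otherwise reject the $m$ hypotheses with the smallest $T_j$.

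Step 1 removes the mean effect of distant signals. Step 2 weighs a signal at $j$ only against null explanations with at most one signal. Neighbourhoods with two or more signals are so rare that false discoveries there cost nothing. They never have to be resolved, which is why no eigenvalue condition is needed.

**Theorem 3.1.** *Assume (3) and a local design.*

*(i) The LLT method has $V/(R\vee1)\le\alpha-3/\ell$ w.o.p. Hence ${\rm FDR}\le\alpha$ and ${\rm mFDR}\le\alpha$ for large $p$.*

*(ii) Fix $\epsilon\in(0,\alpha)$. For all large $p$ such that $\zeta_p(\alpha-\epsilon)\ge\eta+\epsilon$,*
$${\rm mFNR}\le p^{-\vartheta-\zeta_p(\alpha-\epsilon)+\epsilon}.$$

Let ${\rm mFNR}^*(\alpha)$ be the infimum of the mFNR subject to ${\rm mFDR}\le\alpha$, or alternatively subject to ${\rm FDR}\le\alpha$. The constant $\eta$ is arbitrary, and rejecting nothing gives ${\rm mFNR}=p^{-\vartheta}$. Theorems 2.1 and 3.1 therefore give the main result.

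**Corollary 3.1.** *For every local design, every small $\epsilon>0$ and all large $p$,*
$$p^{-\vartheta-\zeta_p(\alpha+\epsilon)-\epsilon}\le{\rm mFNR}^*(\alpha)\le p^{-\vartheta-\zeta_p(\alpha-\epsilon)+\epsilon}.$$
*In particular, if $\zeta_p$ converges to a nondecreasing function $\zeta$ at its continuity points, then ${\rm mFNR}^*(\alpha)=L_p\,p^{-\vartheta-\zeta(\alpha)}$ at each such point.*

We next estimate the parameters. Let $o_k=1+\min_lG_{kl}$, and let $\gamma_p$ be the $\lceil p/\log p\rceil$-th largest of the $o_k$.

- Let $\hat x$ be the smallest positive multiple $x$ of $\eta/4$ such that $\#\{k\notin\mathcal E:|W_k|>x\}\ge p^{1-(x-\eta/4)^2}$.
- Call $k\notin\mathcal E$ a *peak* if $|W_k|>\hat x$ and $k$ maximizes $|W_i|$ over $B_k(2)\setminus\mathcal E$, with ties broken by index. Let $\hat s$ be the number of peaks, and put $\hat\vartheta=1-\log\hat s/\log p$.
- Let $\hat{\mathcal A}$ consist of the multiples $a$ of $1/\log p$ for which at least $\hat s/\log^3p$ peaks satisfy $o_k\ge\gamma_p/2$ and $W_k\in[a,a+1/\log p)$.

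The data-driven LLT method uses $\hat s$, $\hat\vartheta$, $\hat{\mathcal A}$ and $\hat K=4+\lceil\min_{a\in\hat{\mathcal A}}a^2/\hat\vartheta\rceil$. It rejects nothing if any of these is undefined.

**Theorem 3.2.** *Assume (3) and a local design with $\max_j|G_{jj}-1|\to0$ and $\liminf\gamma_p>0$. If $\sqrt r\ge\sqrt\vartheta+\eta$, then Theorem 3.1 holds for the data-driven method.*

The only tuning constant is $\eta$, and it does not affect exponents larger than $\eta$. The condition on $\gamma_p$ says that a small fraction of the columns have no nearly opposite column. It serves to identify signs: if all columns come in opposite pairs, $H$ and its reflection give the same law of $Y$. Once $G$, its graph and $W$ are available, Steps 2 and 3 take $pL_p$ operations w.o.p.

The methods covered by Theorem 2.2 include some that control the FDR for every $\beta$. That guarantee is not the cause of their slower rate. To show this, we add a validation step based on Gaussian randomization (Rasines and Young, 2023).

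Suppose $G$ is invertible. Draw an independent $\tilde Z\sim N(0,I_n)$ and put
$$Y_1=\frac{Y+\ell^{-2}\tilde Z}{\sqrt{1+\ell^{-4}}},\qquad \hat\beta=G^{-1}X'(Y-\ell^2\tilde Z),\qquad \sigma^2=\frac{1+\ell^4}{\lambda_{\min}(G)}.$$
Run the data-driven method on $Y_1$ with design $X/\sqrt{1+\ell^{-4}}$. Report its rejection set $\mathcal R$ only if
$$\frac1{|\mathcal R|}\sum_{j\in\mathcal R}\min\Big\{1,\frac{|\hat\beta_j|}{\sigma\ell}\Big\}\ge1-\alpha+\frac1\ell.\tag{5}$$

**Theorem 3.3.** *This procedure has ${\rm FDR}\le\alpha$ for every fixed $\beta\in\mathbb R^p$ and every $p\ge 3$. If the conditions of Theorem 3.2 hold and $\liminf\lambda_{\min}(G)>0$, it also satisfies Theorem 3.1(ii).*

Finally, pervasive factors violate (A2) and (A3). They can be projected out with no loss in the rate.

**Theorem 3.4.** *Let $X$ have bounded column norms, and let $\Pi$ be an orthogonal projection such that $X^\circ=(I-\Pi)X$ is local. Suppose $\|X'w\|^2\ge\pi^{-1}\log^2p$ for all unit vectors $w$ in the range of $\Pi$. Suppose also that $H$ dominates a positive multiple of Lebesgue measure on some interval. Then Theorems 2.1 and 2.2 and Corollary 3.1 hold for $X$, with $\zeta_p$ computed from $X^\circ$.*

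## 4 Examples

Suppose that $\psi_j(\sqrt\vartheta)$ equals the same constant $\zeta^{\rm det}$ for all $j$. For fixed $t<\zeta^{\rm det}$, the $q_j(t)$ then exceed $\vartheta$ by a positive constant. For fixed $t>\zeta^{\rm det}$ they fall short of it by a positive constant. So $\Lambda_p(t)\to\infty$ for $t>\zeta^{\rm det}$, while by Lemma 6.1(c)
$$\Lambda_p(t)=\frac1p\sum_{j\ne k}H\{a:\kappa_{jk}(a)\le t\}+o(1),\qquad t<\zeta^{\rm det}.\tag{6}$$
The optimal exponent is thus the smaller of $\zeta^{\rm det}$ and a quantile of the $\kappa_{jk}$. We take $r>\vartheta$ throughout.

*Example 1 (pairs).* Let $G$ be block diagonal, with unit diagonal and $2\times2$ blocks of correlations $\rho_i\in[0,1]$. Let $H$ be the point mass at $\sqrt r$. Then $\|Xu\|^2\ge r|u|$, so $\zeta^{\rm det}=\zeta_0$.

Let $j'$ be the partner of $j$, and write $e_j$ for the $j$-th coordinate vector. On their block, $u-\sqrt re_k$ equals $\sqrt r$ times $e_j$, $e_j+e_{j'}$ or $e_j-e_{j'}$. The last case requires $k=j'$. Hence (6) is the fraction of pairs with $2r(1-\rho_i)\le t$, up to $o(1)$. This has three consequences.

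- Evenly spread correlations give (2).
- Every continuous nondecreasing $\phi:[0,1/2]\to[0,\zeta_0]$ is the optimal exponent of some design for $\alpha<1/2$. Take $\rho_i=1-\phi(2i/(p+2i))/(2r)$.
- Suppose a fraction $f$ of the pairs have correlation $\rho$ and the rest are orthogonal. The exponent is $\zeta_0$ if $\alpha/(1-\alpha)>f$, and $\min\{\zeta_0,2r(1-\rho)\}$ if $\alpha/(1-\alpha)<f$.

**Table 1.** The exponent $\zeta(\alpha)$ for $\vartheta=1/4$ and $r=1$.

| Design | $\alpha=.01$ | $\alpha=.05$ | $\alpha=.10$ | Upper bound for cautious methods |
|---|---|---|---|---|
| All $\rho_i=0.5$ | .250 | .250 | .250 | .250 |
| $\rho_i$ evenly spread | .020 | .105 | .222 | 0 |
| $f=.04$, $\rho=0.95$ | .100 | .250 | .250 | .100 |
| $f=.04$, $\rho=1$ | 0 | .250 | .250 | 0 |

The third design is well conditioned, so Theorem 3.3 applies to it. The fourth separates testing from variable selection. Duplicated columns force a Hamming error of order $s$, yet testing at level $0.05$ attains the orthogonal rate.

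*Example 2 (autoregressive design).* Let $G_{jk}=\rho^{|j-k|}$ with $0\le\rho<1$, and let $\mathcal A=\{\pm\sqrt r\}$. Cut each gap of $\{1,\dots,p\}$ independently with probability $1-\rho$. Then $w'Gw$ is the expected sum of the squared block sums of $w$.

It follows that an integer vector with nonzero sum has $w'Gw\ge1$. A nonzero integer vector with zero sum has $w'Gw\ge2(1-\rho)$, as one sees from a cut just after its first nonzero entry. Therefore
$$\zeta^{\rm det}=\min\big\{\zeta_0,\ \vartheta+(\sqrt{2r(1-\rho)}-\sqrt\vartheta)_+^2\big\},$$
and only one-signal patterns contribute to (6). For $d=1,2,\dots$, we obtain the staircase
$$\zeta(\alpha)=\min\{\zeta^{\rm det},\,2r(1-\rho^d)\}\qquad\text{if}\quad 2(d-1)<\frac{\alpha}{1-\alpha}<2d .$$

*Example 3 (equicorrelation).* Let $G=(1-\rho)I+\rho\mathbf 1\mathbf 1'$, with $\rho>0$ and $(1-\rho)r>\vartheta$. Let $H$ be as in Theorem 3.4. Projecting out $X\mathbf 1$ leaves the Gram matrix $(1-\rho)(I-\mathbf 1\mathbf 1'/p)$. Hence $\zeta(\alpha)=(\sqrt{(1-\rho)r}-\sqrt\vartheta)^2$ at every level.

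## 5 Conclusion

Formula (4) gives the optimal rate of the mFNR for every local design, and the LLT method attains it. The rate has two sources: separating signals from noise, and separating them from their neighbours. The second makes the FDR level part of the exponent. To benefit from the level, a procedure must report certain null neighbours of signals with probability tending to one, which BH and knockoffs never do.

The results assume a known noise level and determine the rate up to a factor $p^{o(1)}$. They leave the rate open at a jump of $\zeta$, and for non-pervasive correlated groups of polynomial size. The constants in the method were chosen for the proofs, and we make no claim about its power at moderate $p$.

## 6 Appendix

All terms $L_p$ and $o(1)$ are uniform in the indices and patterns involved. By (A2), balls of bounded radius have at most $L_p$ points. We write $S$ for the support of $b$, and
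$$z=Z/\sqrt{2\log p},\qquad f_j=P(b_j\ne0,\delta_j=0),$$
so that $EM=\sum_jf_j$. Comparison with a one-signal pattern shows that the minimizers defining $\psi_j$ and $\kappa_{jk}$ have at most $K_0$ nonzero entries, for a constant $K_0$.

**Lemma 6.1.** *Fix $\epsilon>0$. Let $t\ge0$ and $q=q_j(t)$. For large $p$:*

*(a) $q=O(1)$. If $q_j(t+\epsilon)>0$, then $q\ge q_j(t+\epsilon)+c$ for a constant $c=c(\epsilon)>0$.*

*(b) Some $u\in\mathcal U_j$ with connected support and $|u|\le K_0$ satisfies $\vartheta|u|+(\|Xu\|-\sqrt q)_+^2\le t+q+o(1)$.*

*(c) If $q_j(t+\epsilon)>0$ and $\kappa_{jk}(a)\le t$, then $k\in B_j(K_0)$. Moreover, some $u\in\mathcal U_j$ supported in $B_j(K_0)$, with $|u|\le K_0$, satisfies $\vartheta(|u|-1)+\|Xu-ax_k\|^2\le t+o(1)$.*

*(d) For every $u\in\mathcal U_j$ there is $\theta\in[0,1]$ with $\theta(\vartheta|u|-t)+\theta(1-\theta)\|Xu\|^2\ge q$.*

*(e) Changing the entries of $G$ uniformly by $o(1)$ changes $\zeta_p(\alpha)$ by $o(1)$.*

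**Proof of Lemma 6.1.** (a) A one-signal pattern gives $q\le\max(\vartheta,r\bar G)$. The functions $\psi_j$ are strictly decreasing and uniformly Lipschitz on bounded intervals. Also $\psi_j(\sqrt q)=t$ whenever $q>0$. Hence $\sqrt{q_j(t)}-\sqrt{q_j(t+\epsilon)}\ge\epsilon/C$.

(b) Restrict a minimizer to the component of $j$ in its support. The cross terms between components are $o(1)$, so $\|Xu\|^2$ increases by at most $o(1)$.

(c) Let $u$ be a minimizer, and let $I$ be the component of $j$ in ${\rm supp}(u)\cup\{k\}$. Let $u_1$ be the restriction of $u$ to $I$, and $u_2=u-u_1$. If $k\in I$, then $u_1$ has the required properties. Otherwise
$$t\ge\vartheta|u_1|+\|Xu_1\|^2+\big[\vartheta(|u_2|-1)+\|Xu_2-ax_k\|^2\big]-o(1).$$
The bracket is nonnegative, by (A1) in the case $u_2=0$. So $\psi_j(0)\le t+o(1)$, which contradicts $q_j(t+\epsilon)>0$.

(d) If $q=0$, take $\theta=0$. Otherwise $\vartheta|u|-t\ge q-(\tau-\sqrt q)_+^2$, where $\tau=\|Xu\|$. Take $\theta=1$ if $\tau\le\sqrt q$, and $\theta=\sqrt q/\tau$ if not.

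(e) The quantity $(\tau-x)_+^2$ is 1-Lipschitz in $\tau^2$. So all $\psi_j$ and $\kappa_{jk}$ change by $o(1)$, and either version of $\Lambda_p(t)$ is at most the other version at $t+o(1)$. ∎

**Proof of Proposition 2.1.** Since $n\ge s$ for large $p$, Bernstein's inequality gives $\max_{j,k}|G_{jk}-\Omega_{jk}|\le n^{-1/3}$ w.o.p. This yields (A1). It also yields (A2), because $\sum_k\Omega_{jk}^2\le\|\Omega\|$. With probability at least $1-e^{-n/2}$, we have $\|X\|\le2\|\Omega\|^{1/2}+\sqrt{p/n}$ (Wainwright, 2019, Theorem 6.1). Then $\pi\|G\|\le8\pi\|\Omega\|+2s/n$, which gives (A3). The last claim is Lemma 6.1(e). ∎

The lower bounds rest on the next two lemmas.

**Lemma 6.2.** *Let $I=B_j(K_0)$. Let $u\in\mathcal U_j$ and $v$ be patterns supported in $I$, with at most $K_0$ nonzero entries each. Put $\Delta=X(u-v)$. If $F$ is an event determined by $z$ on which $2\langle z,\Delta\rangle\ge h$, then*
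$$P(\delta_j=0,F\mid b_I=v_I)\le L_p\,p^{\vartheta|u|+\|\Delta\|^2-h}f_j+o(1)P(F)+O(p^{-2}).$$

**Proof of Lemma 6.2.** By compactness, $\inf_{a\in\mathcal A}H([a-\rho,a+\rho])>0$ for each $\rho>0$. Let $\rho=\rho_p\to0$ so slowly that this infimum is $p^{-o(1)}$. Consider the patterns $\tilde u$ that have the same support as $u$ and satisfy $\|\tilde u-u\|_\infty\le\rho$. The probability that $b_I$ is one of them is $L_pp^{-\vartheta|u|}$.

Fix such a $\tilde u$ and fix $b_{I^c}$. Write $X(\tilde u-v)=\Delta+\Delta_1$, so that $\|\Delta_1\|=o(1)$. Under $v$, the likelihood ratio of $\tilde u$ to $v$ is
$$p^{\,2\langle z,\Delta+\Delta_1\rangle-\|\Delta+\Delta_1\|^2}.$$
Also $|\langle z,\Delta_1\rangle|\le\|\Delta_1\|^{1/2}$ w.o.p. Therefore
$$P(\delta_j=0,F\mid v,b_{I^c})\le L_p\,p^{\|\Delta\|^2-h}P(\delta_j=0\mid\tilde u,b_{I^c})+O(p^{-2}).\tag{7}$$
Averaging over $b_{I^c}$ and $\tilde u$ under the prior proves the lemma. The term $o(1)P(F)$ is needed only for Theorem 3.4. ∎

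**Lemma 6.3.** *Fix $A,\epsilon>0$. Suppose that, along a sequence of $p$, the numbers $t=t_p\ge0$ satisfy $\Lambda_p(t)\ge A$ and $EM\le sp^{-t-\epsilon}$. Then along a subsequence one of the following holds.*

*(I) $V/s\to\infty$ in probability.*

*(II) There is a set $\mathcal N$ of nulls, determined by $b$, such that $\mu=E|\mathcal N|\ge(A-o(1))s$ and $|\mathcal N|/\mu\to1$ in probability. The expected number of its members that are not rejected is $o(\mu)$.*

**Proof of Lemma 6.3.** Put $t'=t+\epsilon/4$, $q_j=q_j(t')$ and $I_j=B_j(K_0)$.

*Case 1: $\sum_jp^{-q_j}\ge sp^c$ along a subsequence, for some $c>0$.* Greedy colouring splits the vertices into $L_p$ classes, in each of which all distances exceed $2K_0+1$. One class $J$ has $\sum_{j\in J}p^{-q_j}\ge sp^{c/2}$.

Take $u^j$ from Lemma 6.1(b) at $t'$, and let $\tau_j=\|Xu^j\|$.

- If $\tau_j\ge\log^{-1/4}p$, put $h_j=\min(\tau_j,\sqrt{q_j})$ and $F_j=\{\langle z,Xu^j\rangle\ge h_j\tau_j\}$.
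- Otherwise put $h_j=0$ and $F_j=\{\langle z,Xu^j\rangle\ge-\log^{-1/8}p\}$, an event that holds w.o.p.

In both cases $P(F_j)=L_pp^{-h_j^2}$. Define
$$\Sigma=\sum_{j\in J}p^{h_j^2-q_j}\,1\{b_{I_j}=0\}\,1_{F_j}.$$
The weights are at most one, and $E\Sigma/s\to\infty$.

For two distinct indices of the first kind, the Gaussian variables defining $F_j$ and $F_k$ have correlation $O(\log^{-5/2}p)$. After standardization, their joint density on $[-\log p,\log p]^2$ is $1+o(1)$ times the product of the marginal densities. They lie in this square w.o.p. Thus $P(F_j\cap F_k)=(1+o(1))P(F_j)P(F_k)$, and this is immediate if either index is of the second kind. The balls $I_j$ are disjoint, so Chebyshev's inequality gives $\Sigma/E\Sigma\to1$ in probability.

By Lemma 6.2 with $v=0$, the part of $\Sigma$ coming from indices with $\delta_j=0$ has mean at most
$$L_p\sum_{j\in J}p^{\vartheta|u^j|+(\tau_j-h_j)^2-q_j}f_j+o(E\Sigma)\le L_pp^{t'}EM+o(E\Sigma)=o(E\Sigma).$$
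The remaining part is at most $V$. This gives (I).

*Case 2: $\sum_jp^{-q_j}\le L_ps$.* Let $J_0=\{j:q_j=0\}$. Put $j\in J_0$ into $\mathcal N$ if $b_{I_j}=0$. Put $j\notin J_0$ into $\mathcal N$ if $I_j$ contains exactly one signal $k$, with $k\ne j$ and $\kappa_{jk}(b_k)\le t$.

Lemma 6.1(a) gives $\sum_{j\notin J_0}p^{-q_j(t)}=o(s)$. Together with Lemma 6.1(c), this shows that
$$\mu\ge(1-o(1))s\Lambda_p(t)-o(s)\ge(A-o(1))s.$$
Membership events at distance more than $2K_0$ are independent. So ${\rm Var}|\mathcal N|\le L_p\mu$, and $|\mathcal N|/\mu\to1$ in probability.

Condition on a value $v$ of $b_{I_j}$ for which $j\in\mathcal N$. Apply Lemma 6.2 with $F=\{2\langle z,\Delta\rangle\ge-\epsilon/4\}$, whose probability tends to one. Take $u$ from Lemma 6.1(b) at $t'$ if $j\in J_0$, and from Lemma 6.1(c) otherwise. The conditional probability that $\delta_j=0$ is then at most
$$L_pp^{t+\epsilon/2}f_j+o(1)\quad(j\in J_0),\qquad L_pp^{\vartheta+t+\epsilon/4}f_j+o(1)\quad(j\notin J_0).$$
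For $j\notin J_0$ we have $P(j\in\mathcal N)\le L_p\pi$. The expected number of unrejected members is therefore at most $L_pp^{t+\epsilon/2}EM+o(\mu)=o(\mu)$. This gives (II). ∎

**Proof of Theorems 2.1 and 2.2.** Suppose the bound of Theorem 2.1 fails along a subsequence. Take $t=\zeta_p(\alpha+\epsilon)+\epsilon/2$ and $A=(\alpha+\epsilon)/(1-\alpha-\epsilon)$. Then $\Lambda_p(t)\ge A$ and $EM\le p\cdot{\rm mFNR}\le sp^{-t-\epsilon/2}$.

Either alternative of Lemma 6.3 gives $V/s\ge A-o_P(1)$. Since $R\le V+|S|$, $E|S|=s$ and $|S|/s\to1$ in probability, both FDR and mFDR are at least $\alpha+\epsilon-o(1)$. This is a contradiction.

For Theorem 2.2, use $\alpha_0$ in place of $\alpha+\epsilon$. Alternative (I) makes both error rates tend to one. Alternative (II) is impossible, because a cautious procedure leaves at least $(1-c)\mu$ members of $\mathcal N$ unrejected on average. ∎

We turn to the upper bound. Let $\tilde G=G-gg'$ and $\xi=X'(I-w_0w_0')z$, so that $W=\tilde Gb+\xi$. Define $D(w)=2w'\xi-w'Gw$. Since ${\rm Cov}(\xi)\preceq G/(2\log p)$,
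$$Ep^{D(w)}\le1,\qquad D(\theta w)=\theta D(w)+\theta(1-\theta)\|Xw\|^2.\tag{8}$$

**Lemma 6.4.** *We have $|\mathcal E|\le L_p$. On an event $\mathcal G$ that holds w.o.p., $\max_k|\xi_k|\le\sqrt{\log p}$ and*
$$W_k=\sum_{l\in B_k(1)}G_{kl}b_l+\xi_k+o(1)\qquad\text{for all }k\notin\mathcal E.$$

**Proof of Lemma 6.4.** The first claim follows from
$$2|\mathcal E|^2\log^{-3}p\le\Big\|\sum_{k\in\mathcal E}{\rm sgn}(g_k)x_k\Big\|^2\le L_p|\mathcal E|+|\mathcal E|^2\log^{-3}p.$$
The bound on $\xi$ is a Gaussian tail bound.

For $k\notin\mathcal E$, the remainder is $\sum_l\Gamma_{kl}b_l$, where
$$\Gamma_{kl}=G_{kl}1\{l\notin B_k(1)\}-g_kg_l=O(\log^{-3/2}p).$$
Since $\tilde G\mathbf 1=0$, its mean is at most $L_p\pi$ in absolute value. Since $\sum_l\tilde G_{kl}^2\le\bar G\|G\|$, its variance is $O(\pi\|G\|+L_p\pi)=o(1/\log p)$. Bernstein's inequality and a union bound show that w.o.p. all remainders are bounded by a sequence tending to zero. ∎

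Given constants $d$ and $\epsilon_0>0$, call a signal $k$ *clean* if $B_k(d)$ contains no other signal, no point of $\mathcal E$, and no $i$ with $|\xi_i|>\epsilon_0$.

**Lemma 6.5.** *(a) For $j$ in a nonrandom set $J$, let $\mathcal F_j$ be a nonrandom family of at most $L_p$ vectors. Suppose they have bounded $\ell_1$ norm and are supported within bounded distance of $j$. For nonrandom $h_j$ and every fixed $c>0$, w.o.p.*
$$\#\{j\in J:\max_{w\in\mathcal F_j}D(w)\ge h_j\}\le p^c\Big(1+\sum_{j\in J}p^{-h_j}\Big).$$
*In particular, for fixed $x>0$, w.o.p. $\#\{j\in J:|\xi_j|>x\}\le p^c(1+|J|p^{-x^2/\bar G})$.*

*(b) For all $d$ and $\epsilon_0$ there is $c>0$ such that w.o.p. $|S|=s(1+O(p^{-c}))$ and at most $sp^{-c}$ signals are not clean.*

**Proof of Lemma 6.5.** Consider events $E_j$ and numbers $\mu_j$ with the following property. For each fixed $N$,
$$P(E_{j_1}\cap\dots\cap E_{j_N})\le L_p\prod_i\mu_{j_i}$$
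whenever the distances between the indices exceed a given constant. Put $N_0=p^c(1+\sum_j\mu_j)$. If at least $N_0$ events occur, then for large $p$ at least $(N_0/2)^N$ such separated ordered tuples occur. By Markov's inequality this has probability at most $L_p2^Np^{-cN}$. As $N$ is arbitrary, w.o.p. fewer than $N_0$ events occur.

(a) For separated supports, $D(\sum_iw_i)=\sum_iD(w_i)+o(1)$. So (8) and a union bound give the property with $\mu_j=p^{-h_j}$. For the special case, take $w=\pm xe_j/\bar G$.

(b) The size of $S$ is binomial. Signals with another signal within distance $d$ are counted by the first paragraph, with $\mu_j=L_p\pi^2$. At most $L_p$ signals are near $\mathcal E$. For the remaining condition, fix $b$ and apply (a) to $J=\bigcup_{k\in S}B_k(d)$. ∎

In the next two proofs we round amplitudes to a net of $\mathcal A$ with mesh $1/\log p$. On $\mathcal G$, this changes $D$ by $o(1)$.

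**Lemma 6.6.** *For $0\le t\le\vartheta+r\bar G$,*
$$\sum_jP(b_j\ne0,\,T_j>t)\le L_p\,s\,p^{-t}(1+\Lambda_p(t)).$$
*On $\mathcal G$, every clean signal $j$, with $d\ge K+2$, has $T_j\le C\epsilon_0+o(1)$.*

**Proof of Lemma 6.6.** The ball $B_j(K)$ contains $K-1$ or more signals with probability at most $L_p\pi^{K-1}\le L_p\pi p^{-t}$. Exclude this event and work on $\mathcal G$. Assume $b_j\ne0$ and $T_j>-\infty$.

Let $v$ attain the maximum in $T_j$, and let $I$ be the component of $j$ in $S\cup{\rm supp}(v)$. Then $|I|\le K-1$. Otherwise a connected subset of size $K$ containing $j$ would place $K-1$ signals in $B_j(K)$.

Let $u$ and $v_1$ be the restrictions of $b$ and $v$ to $I$. The pattern $u+v-v_1$ is admissible in the inner minimum, and the support of $v-v_1$ is not adjacent to $I$. For $i\in I$, Lemma 6.4 gives $W_i=(Gu)_i+\xi_i+o(1)$. Hence
$$T_j\le Q(u)-Q(v_1)+o(1)=\vartheta(|u|-|v_1|)+D(v_1-u)+o(1).\tag{9}$$
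If $j$ is clean, then $u=b_je_j$. The second claim follows from (9), using (A1) when $v_1=0$.

For the first claim, take a union bound over the $L_p$ choices of ${\rm supp}(u)$ and of the rounded $v_1$. A given support consists of signals with probability $\pi^{|u|}$. We condition on their values, which are independent of $\xi$.

If $|v_1|=1$, then $T_j>t$ requires $D(v_1-u)\ge t-\vartheta(|u|-1)-o(1)$. By (8), the contribution is at most $L_p\pi p^{-t}$.

If $v_1=0$, it requires $D(-u)\ge t-\vartheta|u|-o(1)$. With $\theta$ from Lemma 6.1(d), this implies
$$D(-(1-\theta)u)\ge t-\vartheta|u|+q_j(t)-o(1).$$
By (8), the contribution is at most $L_pp^{-t-q_j(t)}$. Summing over $j$ and using $p^{-q_j(t)}\le c_j(t)$ finishes the proof. ∎

**Lemma 6.7.** *Fix $\epsilon>0$. If $t\ge0$ and $\Lambda_p(t+\epsilon)=O(1)$, then w.o.p.*
$$\#\{j:b_j=0,\,T_j\le t\}\le s\,(\Lambda_p(t+\epsilon)+o(1)).$$

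**Proof of Lemma 6.7.** Work on $\mathcal G$, and define clean signals with $d=2K+3$ and a small $\epsilon_0$. Let $J_0=\{j:q_j(t+\epsilon)=0\}$. Each $j\in J_0$ has $c_j(t+\epsilon)=1$, so we may count all of them. W.o.p. only $o(s)$ indices lie within distance $K+1$ of $\mathcal E$ or of a signal that is not clean. Every other null $j$ with $T_j\le t$ is of one of two kinds.

*The ball $B_j(K+1)$ contains no signal.* Take $v=0$. Some rounded $u\in\mathcal U_j$ supported in $B_j(K)$ then has $D(u)\ge\vartheta|u|-t-o(1)$. By Lemma 6.1(d) and (8), $D(\theta u)\ge q_j(t)-o(1)$. Lemma 6.1(a) gives $\sum_{j\notin J_0}p^{-q_j(t)}=O(sp^{-c})$. By Lemma 6.5(a), w.o.p. there are $o(s)$ such indices.

*The ball $B_j(K+1)$ contains a clean signal $k$.* Then $W_i=G_{ik}b_k+O(\epsilon_0)$ on this ball. Taking $v=b_ke_k$ gives $T_j\ge\kappa_{jk}(b_k)-O(\epsilon_0)$. So $\kappa_{jk}(b_k)\le t+\epsilon$ if $\epsilon_0$ is small enough. The number of such $j$ is at most
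$$\sum_k1\{b_k\ne0\}\,\#\{j\in B_k(K+1)\setminus(J_0\cup\{k\}):\kappa_{jk}(b_k)\le t+\epsilon\}.$$
The summands are independent and bounded by $L_p$. The sum has mean at most $\sum_{j\notin J_0}c_j(t+\epsilon)=O(s)$. By Bernstein's inequality, w.o.p. it exceeds its mean by at most $o(s)$. ∎

**Proof of Theorem 3.1.** For later use, we allow Step 3 to use approximations $\hat s$ and $\hat T_j$. We require that, for some $c>0$ and every fixed $\epsilon_1>0$, w.o.p.
$$\hat s=s(1+O(p^{-c})),\qquad T_j-\epsilon_1\le\hat T_j\le T_j+\epsilon_1\quad\text{for all }j.\tag{10}$$
The integer $K$ may be random within a bounded set of admissible values, since the lemmas apply to each value.

(i) For small $\epsilon_0$, Lemma 6.6 shows that w.o.p. every clean signal has $\hat T_j\le\eta$. So if the method rejects anything, it rejects all clean signals. By Lemma 6.5(b), after decreasing $c$ if necessary,
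$$V/R\le1-(1-\alpha+4/\ell)(1-O(p^{-c}))\le\alpha-3/\ell.$$
The exceptional event adds $O(p^{-1})$ to each of FDR and $EV$. This proves (i).

(ii) Let $t=\zeta_p(\alpha-\epsilon)-\epsilon/4$. Then $\Lambda_p(t+\epsilon/8)\le(\alpha-\epsilon)/(1-\alpha+\epsilon)$. By Lemmas 6.5(b) and 6.7, w.o.p.
$$\#\{j:T_j\le t\}\le\frac{s(1+o(1))}{1-\alpha+\epsilon}\le m.$$
Take $\epsilon_1=\epsilon/4$. At most $m$ indices have $\hat T_j\le t-\epsilon/4$, and $t-\epsilon/4\ge\eta$. All of them are therefore rejected, including every $j$ with $T_j\le t-\epsilon/2$. Lemma 6.6 now gives
$$EM\le L_p\,s\,p^{-\zeta_p(\alpha-\epsilon)+3\epsilon/4}.$$
Since $E(p-R)\sim p$, this proves (ii). ∎

**Proof of Theorem 3.2.** It suffices to verify (10). All statements below hold w.o.p. Define clean signals with $d=4$ and an arbitrarily small $\epsilon_0$. For a clean signal $l$,
$$W_i=G_{il}b_l+O(\epsilon_0),\qquad i\in B_l(3).\tag{11}$$

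*The threshold.* Let $x\le\sqrt\vartheta$ be a grid point. If $k\notin\mathcal E$ and $|W_k|>x$, then either $B_k(1)$ contains a signal or $|\xi_k|>x-\eta/8$. By Lemma 6.5, there are at most $p^{1-(x-\eta/8)^2+c}$ such $k$, for any $c>0$. So $x$ does not meet the criterion defining $\hat x$. The grid point in $(\sqrt\vartheta+\eta/4,\sqrt\vartheta+\eta/2]$ does meet it, because all clean signals exceed this point. Hence $\sqrt\vartheta<\hat x\le\sqrt\vartheta+\eta/2$. Being a grid point, $\hat x$ is bounded away from $\sqrt\vartheta$.

*The number of signals.* By (11), $B_l(1)$ contains exactly one peak for each clean signal $l$. Any other peak $k$ is within distance one of a signal that is not clean, or has $|\xi_k|\ge\hat x-o(1)$. By Lemma 6.5 there are $O(sp^{-c})$ of these, for some $c>0$. So $\hat s=s(1+O(p^{-c}))$ and $\hat\vartheta=\vartheta+o(1)$.

*The support.* Let $k$ be the peak of a clean signal $l$. From $|W_k|\ge|W_l|$ and (11), we get $|G_{kl}|\ge1-O(\epsilon_0)$. If $o_k\ge\gamma_p/2$, then $G_{kl}>0$, and so $W_k=b_l+O(\epsilon_0)$. Every selected cell contains such a peak. Thus $\hat{\mathcal A}$ lies within $O(\epsilon_0)$ of $\mathcal A$.

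Conversely, suppose $o_l\ge\gamma_p$. Then $G_{kl}>0$ and $\|x_k-x_l\|=O(\sqrt{\epsilon_0})$, so $o_k\ge\gamma_p/2$. For each $a$ in a finite $\epsilon_0$-net of $\mathcal A$, at least $cs/\log p$ clean signals have $o_l\ge\gamma_p$ and $|b_l-a|\le\epsilon_0$. Their peaks fall into $O(\log p)$ cells, so one of these cells is selected. The Hausdorff distance between $\hat{\mathcal A}$ and $\mathcal A$ is therefore $O(\epsilon_0)$. In particular, $\hat K$ is bounded and admissible.

*The statistics.* The constraints in Step 2 involve only supports. Hence the finite statistics computed with $K=\hat K$ satisfy
$$|\hat T_j-T_j|\le C\epsilon_0\big(1+\max_{k\notin\mathcal E}|W_k|\big).$$
A ball $B_k(1)$ contains at least $N$ signals with probability at most $L_p\pi^N$. By Lemma 6.4 and Gaussian tails, for every $C_1$ there is thus a constant $C_2$ with $P(\max_{k\notin\mathcal E}|W_k|>C_2)=O(p^{-C_1})$. Since $\epsilon_0$ is arbitrary, (10) follows. ∎

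**Proof of Theorem 3.3.** Given $\beta$, the vector $\hat\beta$ is independent of $Y_1$. It is Gaussian, with mean $\beta$ and covariance at most $\sigma^2I$.

If $1/\ell>\alpha$, nothing is reported. Otherwise (5) shows that the false discovery proportion of the reported set is at most
$$\alpha-\frac1\ell+\frac1{|\mathcal R|\vee1}\sum_{j\in\mathcal R:\,\beta_j=0}\frac{|\hat\beta_j|}{\sigma\ell}.$$
Given $Y_1$, the last term has mean at most $1/\ell$. So ${\rm FDR}\le\alpha$.

Now assume (3). Theorem 3.2 applies to the rescaled design, whose exponent differs from $\zeta_p$ by $o(1)$, by Lemma 6.1(e). It remains to show that w.o.p. either $\mathcal R$ is empty or (5) holds.

W.o.p., a nonempty $\mathcal R$ has at least $s/2$ elements, and a fraction at least $1-\alpha+3/\ell$ of them are signals. A chi-squared tail bound gives $\sum_{j\in\mathcal R}(\hat\beta_j-\beta_j)^2\le2\sigma^2|\mathcal R|$ w.o.p. So at most a fraction $2/\ell^2$ of these errors exceed $\sigma\ell$ in absolute value. Since $\sigma\ell=O(\log^{3/8}p)$, every signal has $|\beta_j|\ge2\sigma\ell$ for large $p$. The left side of (5) is therefore at least $1-\alpha+3/\ell-2/\ell^2$, which suffices. ∎

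**Proof of Theorem 3.4.** For the upper bound, run LLT with the design $X^\circ$. The vector $W$ is the same as if the response were $X^\circ\beta+Z$.

For the lower bounds, compute all design quantities from $X^\circ$. The proof of Lemma 6.3 uses the law of $Y$ only through Lemma 6.2. So it suffices to prove Lemma 6.2 with $\Delta=X^\circ(u-v)$.

Write $H=\nu H_1+(1-\nu)H_2$, where $\nu>0$ and $H_1$ has a compactly supported density with a Lipschitz square root. Let $S_1$ be the set of indices outside $I$ whose coefficients are drawn from $H_1$. Each such index belongs to $S_1$ independently with probability $\nu\pi$.

We use the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $C$, whose mean has extreme eigenvalues $\mu_-$ and $\mu_+$. Its eigenvalues satisfy
$$P(\lambda_{\min}\le\mu_-/2)\le Ne^{-\mu_-/(8C)},\qquad P(\lambda_{\max}\ge x)\le N(e\mu_+/x)^{x/C}\quad(x\ge e\mu_+).$$
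Apply the first to $\sum_{l\in S_1}\Pi x_lx_l'\Pi$ on the range of $\Pi$, and the second to $\sum_{l\in S_1}x_l^\circ x_l^{\circ\prime}$ on the column space of $X^\circ$. Both spaces have dimension at most $p$. With probability $1-o(1)$,
$$\sum_{l\in S_1}\Pi x_lx_l'\Pi\succeq c(\log^2p)\,\Pi,\qquad\|X^\circ_{S_1}\|^2\le\log p.$$
The complement is independent of $z$, so it contributes $o(1)P(F)$.

Fix such an $S_1$, and fix $\tilde u$ as in the proof of Lemma 6.2. There is a vector $w$ supported in $S_1$ with $\Pi Xw=\Pi X(\tilde u-v)$ and $\|w\|=O(1/\log p)$. Then
$$X(\tilde u-v-w)=\Delta+\Delta_1,\qquad\|\Delta_1\|=o(1).$$
The argument for (7) therefore gives
$$P(\delta_j=0,F\mid v,b_{I^c})\le\min\big\{P(F),\ L_pp^{\|\Delta\|^2-h}P(\delta_j=0\mid\tilde u,\,b_{I^c}-w)\big\}+O(p^{-2}).$$

Given $S_1$, the squared Hellinger distance between the laws of $b_{I^c}-w$ and $b_{I^c}$ is $O(\|w\|^2)$. Their total variation distance is thus $o(1)$. The minimum above is bounded by $P(F)$, so removing the shift changes its mean by at most $o(1)P(F)$. Averaging over $b_{I^c}$, $S_1$ and $\tilde u$ gives the bound of Lemma 6.2. ∎
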